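# The Cost of Cohort Selection with Strong and Weak Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to find the best cohort when applicants can be screened cheaply or interviewed at greater expense? Must the cost per applicant grow with the size of the pool? We study these questions in the combinatorial bandit model of Schumann, Counts, Foster and Dickerson. We give an algorithm for every decision class and every menu of pull types. Its cost is within a universal constant of optimal on every instance once the confidence passes an explicit threshold, which does not depend on the menu. At all confidence levels, a version using only a maximization oracle has the optimal worst-case dependence on width, cohort size, confidence and prices, apart from an iterated logarithm. Neither bound contains the logarithm of the number of applicants. With weak pulls alone, this extends a known guarantee for matroids to all decision classes.

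**Keywords:** combinatorial pure exploration; costly information; cohort selection

> *"One should hardly have to tell academicians that information is a valuable resource: knowledge is power."* – George Stigler, *The Economics of Information* (1961)

## 1 Introduction

How much must a committee spend before it can trust its choice of cohort? Reading a file is cheap and reveals little. An interview reveals more, but it is expensive and cannot be bought in fractions.

Schumann et al. [17] model applicants as $n$ arms. A weak pull has cost 1 and information gain 1, while a strong pull has cost $j$ and gain $s$. Their algorithm, SWAP, chooses between the two by a coin flip. Apart from initialization and two deviation terms, their main theorem bounds its number of pulls by

$$
O\!\left(\frac{\sigma^2W^2\,\mathbf H\,\log\big(n\sigma^2\bar X_{\rm Cost}^3\mathbf H/\delta\big)}{\bar X_{\rm Gain}}\right).\tag{1}
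$$

Here $W$ is the width of the decision class, $\mathbf H=\sum_a\Delta_a^{-2}$ is the hardness, and $\bar X_{\rm Cost}$ and $\bar X_{\rm Gain}$ are the mean cost and gain of a pull. They ask for tighter bounds and for more than two types of pull.

In this paper, we introduce the Fund–Audit–Vote (FAV) algorithm. Let $K$ be the largest cohort size, and let $\phi_a(t)$ be the least cost of gain $t$ on arm $a$. Using the same oracle as SWAP, FAV has total cost

$$
O\!\left(\sum_a\phi_a\!\left(\frac{\sigma^2W}{\Delta_a^2}\left[\log\frac1\delta+W\log\frac{2eK}{W}+\log\log\Big(16+\frac{\sigma^2W}{\Delta_a^2}\Big)\right]\right)\right).\tag{2}
$$

Compared with (1), the confidence term loses a factor $W$, the term $\log n$ becomes $\log(2eK/W)$, and $\log\mathbf H$ becomes an iterated logarithm. We show that the first two terms in the bracket are necessary in the worst case, for every width and every menu.

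Our main theorem is finer than (2) and does not involve the width. We match it at high confidence with a lower bound that holds on each instance and accounts for the indivisibility of strong pulls. We then apply the results to top-$K$ selection and to cohorts with diversity quotas.

## 2 Related Work

Chen et al. [7] introduce combinatorial pure exploration, the width, and the CLUCB algorithm behind SWAP. For unit costs, Chen et al. [6] prove an instance lower bound $\Omega(\rho^*\log(1/\delta))$, with $\rho^*$ as in Section 3. Their upper bound exceeds it by roughly $\rho^*\log|\mathcal M|\log(1/\Delta_{\min})$. Cao and Krishnamurthy [4] refine the union bound over cohorts. Katz-Samuels et al. [12] obtain roughly $(\gamma^*+\rho^*\log(1/\delta))\log(1/\Delta_{\min})$, where $\gamma^*$ is a squared Gaussian width. These upper bounds contain $\log n$ even when a single arm is selected.

For matroids, Chen, Gupta and Li [5] achieve $O(\sum_a\Delta_a^{-2}[\log(K/\delta)+\log\log\Delta_a^{-1}])$ and ask about other constraints. Our bound extends theirs to every decision class. For a single best arm, the recent resolutions of the gap-entropy conjecture [1, 20] are sharper than both.

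Several formulations include costs. Kanarios et al. [11] and Wu et al. [19] give each arm its own sampling cost. Poiani et al. [15] study best-arm identification with cheap but biased samples. Oettershagen [14] counts the exact queries needed for top-$K$ selection when noisy queries are also available. We know of no earlier matching bounds for general decision classes with indivisible pulls of different precision.

We borrow several ideas. Comparing a leader with a challenger comes from LUCB [10] and CLUCB, and confidence radii for sets of arms appear in [4, 6]. Controlling the optimal arms uniformly and the others only on average follows [9, 18]. Our charging argument resembles those for weighted covering [2], our sorting step comes from compressed sensing [3], and our switch from weak to strong pulls is the rent-or-buy rule [13]. Our worst-case lower bound uses a Gilbert–Varshamov code [16]. Its closest predecessors, both for unit costs, are the $\log K$ bound for top-$K$ selection [10] and the design-based construction with exchanges of size $\Omega(n)$ in [6].

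## 3 Problem Formulation

Each arm $a\in[n]$ has an unknown utility $u_a\in\mathbb R$. For a vector $v$, write $v(M)=\sum_{a\in M}v_a$. The cohorts form a known decision class $\mathcal M\subseteq2^{[n]}$, and $K=\max_{M\in\mathcal M}|M|$. We seek the maximizer $M^*$ of $u(M)$, which is assumed unique. We ignore arms that belong to every cohort or to none. A maximization oracle maps $v$ to a cohort maximizing $v(M)$. Logarithms are natural unless marked, and all implied constants are universal.

**Problem hardness.** An *exchange* is a nonempty set $D$ with $M^*\triangle D\in\mathcal M$. Its gap is $\Delta(D)=u(M^*)-u(M^*\triangle D)$, and we set $\Delta(\emptyset)=0$. The gap of an arm is $\Delta_a=\min_{D\ni a}\Delta(D)$, and $\Delta_{\min}=\min_a\Delta_a$.

An exchange is *elementary* if it is not a disjoint union of two exchanges. Every exchange splits into elementary ones, and their gaps add up to its gap.

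The *width* $W$ is the least integer with the following property. For all $M,M'\in\mathcal M$ and $a\in M\triangle M'$, some set $D$ satisfies

$$a\in D\subseteq M\triangle M',\qquad |D|\le W,\qquad M\triangle D\in\mathcal M,\qquad M'\triangle D\in\mathcal M.$$

This is the definition of [7]. The proofs in [17] rely on it, although their text describes the width as a minimum distance. We always have $W\le2K$, and $W\le2$ for the bases of a matroid. Taking $M=M^*$ shows that elementary exchanges have at most $W$ arms.

Call $\tau\in(0,\infty)^n$ *separating* if

$$\sigma^2\sum_{a\in D}\frac1{\tau_a}\le\Delta(D)^2\quad\text{for every elementary exchange }D.$$

For example, $\tau_a=\sigma^2W/\Delta_a^2$ is separating. The complexity $\rho^*$ of [6] is the least value of $\sum_a\tau_a$ over separating vectors, so $\sigma^2\mathbf H\le\rho^*\le\sigma^2W\mathbf H$.

**Strong and weak pulls.** Each arm has a finite *menu* of pull types $(s,j)$ with $s,j\ge1$, including the weak pull $(1,1)$. A pull of type $(s,j)$ costs $j$. It returns $u_a$ plus independent noise that is sub-Gaussian with variance proxy $\sigma^2/s$. The model of [17] is the case of one common menu with two types.

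Let $\phi_a(t)$ be the least cost of a bundle of pulls of $a$ whose gains sum to at least $t$. This function is nondecreasing and subadditive, so $\phi_a(ct)\le\lceil c\rceil\phi_a(t)$. It is at least 1 for $t>0$. With two types,

$$\phi_a(t)\le\min\{\lceil t\rceil,\ j\lceil t/s\rceil\}.$$

Up to rounding, a unit of gain thus costs $\min\{1,j/s\}$, which is at most $\bar X_{\rm Cost}/\bar X_{\rm Gain}$ for any coin. Our measure of complexity is

$$\Phi(L)=\inf\Big\{\sum_a\phi_a(L\tau_a):\ \tau\text{ is separating}\Big\}.$$

## 4 FAV: An Algorithm for Buying Information

FAV buys information in bundles of doubling cost. Let $t_{a,k}$ be the largest total gain of a bundle for arm $a$ that costs at most $2^k$. Then $t_{a,k}\ge2^k$ and $t_{a,k+1}\ge2t_{a,k}$. A *level-$k$ reading* buys a fixed bundle attaining this gain and returns the gain-weighted mean of its rewards.

For $1\le d\le2K$, define

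$$\Lambda(d,t)=\log\frac1\delta+d\log\frac{2eK}{d}+\log\log(16+t).$$

If the current readings have gains $t_a$, then for $|D|\le 2K$ let

$$b(D)=\sigma\Big(\sum_{a\in D}\Lambda(|D|,t_a)/t_a\Big)^{1/2}.$$

A *radius rule* assigns to each set $S$ of at most $2K$ arms a nonnegative vector $z^S$ on $S$. The radius of $S$ is $R(S)=z^S(S)$, with $R(\emptyset)=0$. We use two rules.

- **Exact rule.** The vector $z^S$ maximizes $z(S)$ subject to $z\ge0$ and $z(D)\le50\,b(D)$ for all $D\subseteq S$.
- **Oracle rule.** Let $r_a=50\sigma\sqrt{\Lambda(W,t_a)/(Wt_a)}$. Set $z^S_a=r_a$, except that one arm of $S$ with the largest $r_a$ gets $(W+1)r_a$. Thus $R(S)=r(S)+W\max_{a\in S}r_a$.

**Algorithm 1: Fund–Audit–Vote (FAV).** For each epoch $i=0,1,2,\dots$:

1. Discard all readings and votes. Give each arm credit $c_a=1$.
2. Repeat the following step $4n$ times.
   - For each arm, set $k_a=i+\lfloor\log_2c_a\rfloor$. Take a level-$k_a$ reading unless one was already taken in this epoch. Call it $\hat u_a$, and set $t_a=t_{a,k_a}$.
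   - Choose a *leader* $M\in\mathcal M$ maximizing $\hat u(M)$.
   - Choose a *challenger* $\tilde M\in\mathcal M$ maximizing $\hat u(\tilde M)+R(M\triangle\tilde M)$. Set $S=M\triangle\tilde M$.
   - **Fund.** If $S\ne\emptyset$, add $z^S_a/R(S)$ to $c_a$ for each $a\in S$.
   - **Audit.** Add $1/(2K)$ to $c_a$ for each $a\in M\cup\tilde M$.
   - **Vote.** If $S=\emptyset$, record a vote for $M$.
3. If some cohort has more than $2n$ votes, return it.

Funding divides one unit of credit among the disputed arms according to their shares of the radius. Whenever the radius is valid, at least half of this credit goes to arms that still need information.

The radii are too small to hold for all $n$ arms at once, so some steps will be misled. Auditing limits their number, because a reading that keeps appearing in the leader or challenger is soon replaced. Voting absorbs the misled steps that remain.

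**Example.** Suppose that a strong pull has $(s,j)=(30,6)$. Readings at levels 0, 1 and 2 consist of one, two and four weak pulls. Level 3 consists of one strong and two weak pulls, with gain 32. An arm is therefore interviewed only once its allowance covers the interview.

**Analysis.** Our main result follows. All proofs are in Appendix B.

**Theorem 1.** *Fix any $\delta\in(0,1)$, decision class, menus and utilities. Let $T\in(0,\infty)^n$ satisfy*

$$\sigma^2\sum_{a\in D}\frac{\Lambda(|D|,T_a)}{T_a}\le\Delta(D)^2\quad\text{for every elementary exchange }D.\tag{3}$$

*With probability at least $1-\delta$, FAV with the exact rule returns $M^*$ at total cost $O(\sum_a\phi_a(T_a))$. In particular, for every separating $\tau$, its cost is*

$$O\Big(\sum_a\phi_a\Big(\tau_a\Big[\log\frac1\delta+W\log\frac{2eK}{W}+\log\log(16+\tau_a)\Big]\Big)\Big).\tag{4}$$

The algorithm is not given $T$, $\tau$ or $W$. The exact rule may be expensive to compute, but the oracle rule attains (4) for $\tau_a=\sigma^2W/\Delta_a^2$.

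**Theorem 2.** *With probability at least $1-\delta$, FAV with the oracle rule returns $M^*$ at total cost (2). It makes $O(n^2\log(2B))$ oracle calls, where $B$ is the sum in (2).*

We now turn to lower bounds, for which the noise is Gaussian with variance $\sigma^2/s$. An algorithm is *$\delta$-correct* if it returns a wrong cohort with probability at most $\delta$ for every $u\in\mathbb R^n$ with a unique optimum. It *solves $u$ within $B$* if, with probability at least $1/2$, it returns $M^*$ having spent at most $B$. For $\delta\le1/4$, Markov's inequality turns a lower bound on $B$ into one on expected cost, losing a factor 4.

**Theorem 3.** *Fix any decision class, menus and utilities, and let $\delta\le2^{-4W-8}$. If a $\delta$-correct algorithm solves $u$ within $B$, then $B\ge\Phi(\log(1/\delta))/64$.*

**Corollary 4.** *Suppose that*

$$\log\frac1\delta\ \ge\ 9W\log\frac{2eK}{W}+\log\log\Big(16+\frac{\sigma^2W}{\Delta_{\min}^2}\Big).$$

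*Then the optimal cost of the instance is $\Theta(\Phi(\log(1/\delta)))$. FAV with the exact rule attains it with probability at least $1-\delta$.*

The term $W\log(2eK/W)$ is also necessary, whatever the prices.

**Theorem 5.** *Let $K$ exceed a universal constant and let $1\le w\le2K$ be an integer. There is a decision class on $n=K$ arms, of width at most $w$, with the following property. Fix any $\Delta>0$, $\delta\le1/4$, and common menu with price function $\phi$. If a $\delta$-correct algorithm solves within $B$ every instance whose arm gaps all equal $\Delta$, then*

$$B=\Omega\Big(n\,\phi\Big(\frac{\sigma^2w}{\Delta^2}\Big[\log\frac1\delta+w\log\frac{2eK}{w}\Big]\Big)\Big).$$

This matches (2) except for the iterated logarithm. Farrell [8] shows that such a term cannot be avoided even for two arms with weak pulls.

## 5 Top-K and Diverse Cohorts

### 5.1 When Mixing Pulls Helps

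Schumann et al. conjecture that SWAP beats both of its single-type versions for some $(s,j)$. For FAV, the advantage over *all* single-type algorithms can be linear in $n$.

Consider selecting one of $n$ arms, with $\sigma=1$, $\delta=2^{-16}$, $j=n$ and $s=n^3$. For $u=(1,1-1/n,0,\dots,0)$, bound (2) is $O(n)$. With weak pulls alone, Theorem 3 gives cost $\Omega(n^2)$. With strong pulls alone, the same theorem gives $\Omega(n)$ pulls after rescaling, which again cost $\Omega(n^2)$.

Now take $u=(1,1-1/n,\dots,1-1/n)$. The usual change-of-measure argument prices gain at the rate $j/s$ and yields only $(j/s)\rho^*\log(1/\delta)=O(n)$. Theorem 3 yields $\Omega(n^2)$, and (2) matches it. This instance also shows that (1) must be read as a count of pulls, as in the appendix of [17]. It cannot bound the total cost, as their main text states.

### 5.2 Promoting Diversity through Quotas

Suppose that applicants fall into two groups and any number of regions. A cohort must contain a prescribed number from each group and from each region. These cohorts need not be the bases of a matroid.

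View applicants as edges between groups and regions. Given cohorts $M$ and $M'$, direct the edges of $M\setminus M'$ toward the regions and those of $M'\setminus M$ toward the groups. In-degrees equal out-degrees, so each edge lies on a simple directed cycle, which has at most four edges. Swapping along this cycle preserves the quotas of both cohorts. Hence $W\le4$, and Theorem 2 gives cost

$$O\Big(\sum_a\phi_a\Big(\frac{\sigma^2}{\Delta_a^2}\Big[\log\frac K\delta+\log\log\Big(16+\frac{\sigma^2}{\Delta_a^2}\Big)\Big]\Big)\Big).$$

The same bound holds for top-$K$ selection, where $W=2$.

## 6 Discussion

### 6.1 Benefits

Theorem 1 gives a new guarantee even with weak pulls alone. Bound (4) then becomes

$$O\big(n+\rho^*[\log(1/\delta)+W\log(2eK/W)+\log\log(16+\rho^*)]\big).$$

It has no factor $\log n$, $\log|\mathcal M|$ or $\log(1/\Delta_{\min})$. The term $W\log(2eK/W)$ never exceeds $2K$, however large the applicant pool is.

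### 6.2 Limitations

Outside the range of Corollary 4, we prove optimality only in the worst case. For classes with a few long exchanges, the unit-cost bounds of [4, 6, 12] can be smaller than ours. Our lower bounds require correctness on all of $\mathbb R^n$. Like the theorems of [17], ours concern linear objectives with known gains, and do not cover their submodular diversity score. Our constants are large, and we report no experiments.

### 6.3 Design Choices

The oracle rule needs a value for the width. Any integer between $W$ and $2K$ can be used, and it then replaces $W$ in (2).

FAV can also run beside another algorithm, with error probability $\delta/2$ for each and spending divided evenly. Returning the first answer costs at most twice the cheaper of the two runs.

## 7 Conclusion

We determined the cost of cohort selection with arbitrary menus of pulls, up to universal constants, on every instance at high confidence. We also determined its worst-case dependence on width and cohort size. An instance-wise characterization at all confidence levels remains open, as does an extension to submodular objectives.

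## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $K$, $W$ | Largest cohort size; width |
| $\Delta(D)$, $\Delta_a$ | Gap of an exchange; gap of an arm |
| $\phi_a(t)$ | Least cost of gain $t$ on arm $a$ |
| $\Phi(L)$ | Least cost of $L$ times a separating vector |
| $t_{a,k}$, $t_a$ | Gain of a level-$k$ reading; gain of the current reading |
| $c_a$ | Credit of arm $a$ |
| $M$, $\tilde M$, $S$ | Leader, challenger, and their symmetric difference |
| $R(S)$, $z^S$ | Radius of $S$; its division among arms |

## B Proofs

### B.1 Preliminaries

The function $\Lambda$ increases in both arguments, so $b$ is monotone under inclusion. We use $d\log(2eK/d)\ge d$ and $\log\log(16+t)\ge1$ throughout. For $t\ge1$ we also have $\log_2(4t)\le3\log(16+t)$.

For $c\ge1$, we have $\Lambda(d,ct)\le\Lambda(d,t)+\log c$. This gives

$$t\ge10^7T\ \Longrightarrow\ \frac{\Lambda(d,t)}t\le\frac1{600^2}\,\frac{\Lambda(d,T)}T,\tag{5}$$

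$$T=4\tau\Lambda(d,\tau)\ \Longrightarrow\ \frac{\Lambda(d,T)}T\le\frac1\tau.\tag{6}$$

Each step adds at most 2 to the total credit, which therefore never exceeds $9n$. In epoch $i$, the readings of arm $a$ have distinct levels $k$, each with $2^{k-i}$ at most its final credit. Hence

$$\sum_{\text{readings in epoch }i}2^{k-i}\le18n.\tag{7}$$

We may draw in advance one independent reading for each epoch $i$, arm $a$ and level $k\ge i$. Its error has variance proxy $\sigma^2/t_{a,k}$. Let $\zeta_{i,a,k}$ be its absolute error multiplied by $\sqrt{t_{a,k}}/\sigma$. The standard bound for the square of a sub-Gaussian variable gives

$$\mathbb E\exp(\zeta_{i,a,k}^2/4)\le\sqrt2.\tag{8}$$

At a given step, write $\zeta_a$ for this quantity at the current reading, and put

$$\operatorname{err}(D)=\sum_{a\in D}|\hat u_a-u_a|=\sigma\sum_{a\in D}\zeta_a/\sqrt{t_a}.$$

For a nonempty set $D$, write $d=|D|$, $V=\sum_{a\in D}1/t_a$ and $t_{\min}=\min_{a\in D}t_a$. In epoch $i$ we have $t_{\min}\ge2^i$. Also $b(D)\ge\sigma\sqrt{V\Lambda(d,t_{\min})}$.

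### B.2 Fund–Audit–Vote

The first lemma controls the optimal arms at every step.

**Lemma 6.** *With probability at least $1-\delta/2$, at every step of every epoch, $\operatorname{err}(D)\le14\,b(D)$ for all $D\subseteq M^*$.*

*Proof.* Let $h_{a,k}=\lfloor\log_2t_{a,k}\rfloor$. For a fixed arm these integers are distinct. For integers $m\ge i\ge0$, define

$$Y_a^{i,m}=\sup_{k\ge i}\big(\zeta_{i,a,k}^2/4-|h_{a,k}-m|\big)_+.$$

These variables are independent across arms. By (8),

$$\mathbb E\exp(Y_a^{i,m})\le1+\sqrt2\sum_{g\in\mathbb Z}e^{-|g|}\le5.$$

Set $x(d,m)=d\log(10eK/d)+\log(2(m+2)^3/\delta)$. The set $M^*$ has at most $(eK/d)^d$ subsets of size $d$. By Markov's inequality, the probability that one of them has $\sum_{a\in D}Y_a^{i,m}>x(d,m)$ is at most $2^{-d}\delta/(2(m+2)^3)$. The sum over $d\ge1$ and $0\le i\le m$ is at most $\delta/2$. Assume that none of these events occurs.

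Fix a step in epoch $i$ and a nonempty $D\subseteq M^*$. Choose $m=\lfloor\log_2(d/V)\rfloor$. Since $t_{\min}\le d/V\le d\,t_{\min}$, we have $m\ge i$ and

$$m+2\le\log_2(4d\,t_{\min})\le3d\log(16+t_{\min}).$$

Using $d\log5+3\log d\le3d$ and $\log54\le4$, we obtain $x(d,m)\le7\Lambda(d,t_{\min})$.

Write $h_a=h_{a,k_a}$. Every integer $g$ satisfies $\sqrt{|g|2^g}\le1+2^g$. Applying this with $g=m-h_a$, and using $1/t_a\le2^{-h_a}\le2/t_a$, gives

$$\sum_{a\in D}\sqrt{|h_a-m|/t_a}\le2^{-m/2}d+2^{m/2}\cdot2V\le4\sqrt{dV}.$$

Finally, $\zeta_a\le2\sqrt{Y_a^{i,m}}+2\sqrt{|h_a-m|}$. By Cauchy–Schwarz,

$$\operatorname{err}(D)\le\sigma\big(2\sqrt{x(d,m)V}+8\sqrt{dV}\big)\le(2\sqrt7+8)\,b(D)\le 14\,b(D).\qquad\square$$

The second lemma uses the audit to control the leader and challenger at most steps.

**Lemma 7.** *With probability at least $1-\delta/2$, every epoch has at least $3n$ steps at which $\operatorname{err}(D)\le34\,b(D)$ for all $D\subseteq M\cup\tilde M$.*

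*Proof.* Fix an epoch $i$. Put $L_i=\log(2(i+2)^2/\delta)$ and $\beta=L_i/K$. To a reading at level $k$ with standardized error $\zeta$, assign

$$y=\log\big(1+\beta e^{\zeta^2/4}\big),\qquad\omega=\min\{1,\ K2^{k-i}/(2n)\}.$$

The weight $\omega$ is known before the reading is taken. Since $\omega\le1$, Jensen's inequality and (8) give

$$\mathbb E[e^{\omega y}\mid\text{past}]\le(1+\sqrt2\beta)^\omega\le e^{\sqrt2\beta\omega}.$$

Thus $\exp(\sum\omega y-\sqrt2\beta\sum\omega)$, with sums over the readings taken so far in this epoch, is a supermartingale. By (7), $\sum\omega\le9K$. So, except with probability $e^{-L_i}$, the epoch ends with

$$\sum\omega y\le9\sqrt2L_i+L_i\le14L_i.\tag{9}$$

The failure probabilities sum to at most $\delta/2$. Assume (9) for every epoch.

A level-$k$ reading of $a$ is current only while $2^{k-i}\le c_a<2^{k-i+1}$. Each step with $a\in M\cup\tilde M$ raises $c_a$ by at least $1/(2K)$. The reading is therefore current at no more than $\min\{4n,2K2^{k-i}\}=4n\omega$ such steps.

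Write $y_a$ for the value of $y$ at the current reading of $a$. By (9), the total of $\sum_{a\in M\cup\tilde M}y_a$ over all steps is at most $56nL_i$. At least $3n$ steps therefore have $\sum_{a\in M\cup\tilde M}y_a\le56L_i$.

Take such a step and a nonempty $D\subseteq M\cup\tilde M$. We have $e^{\zeta_a^2/4}=(e^{y_a}-1)/\beta\le y_ae^{y_a}/\beta$. Concavity of the logarithm gives

$$\sum_{a\in D}\frac{\zeta_a^2}4\le y(D)+d\log\frac{y(D)}{d\beta}\le56L_i+d\log\frac{56K}d.$$

Since $i+2\le3\log(16+t_{\min})$, we have $L_i\le\log(1/\delta)+5\log\log(16+t_{\min})$. The right side above is thus at most $280\Lambda(d,t_{\min})$. By Cauchy–Schwarz, $\operatorname{err}(D)\le\sqrt{1120}\,b(D)\le34\,b(D)$. $\square$

Call a step *clean* if the error bounds of both lemmas hold at that step.

**Lemma 8.** *Under either rule, a clean step satisfies $\Delta(M\triangle M^*)\le R(S)$ and $\Delta(\tilde M\triangle M^*)\le2R(S)$.*

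*Proof.* Let $U$ be either $S$ or $M\triangle M^*$. Any $D\subseteq U$ splits into a subset of $M^*$ and a subset of $M\cup\tilde M$, so $\operatorname{err}(D)\le48\,b(D)$.

We claim that $\operatorname{err}(U)\le R(U)$. For the exact rule, this holds because the vector of absolute errors is feasible in the program defining $z^U$.

For the oracle rule, sort $U$ by decreasing $r_a$ and cut it into blocks $U_1,U_2,\dots$ of size $W$, the last possibly smaller. Each block has $\operatorname{err}(U_l)\le50\,b(U_l)\le W\max_{a\in U_l}r_a$. For $l\ge2$ this is at most $r(U_{l-1})$. Summing over blocks proves the claim.

By the choice of challenger and the claim,

$$\hat u(\tilde M)+R(S)\ \ge\ \hat u(M^*)+R(M\triangle M^*)\ \ge\ \hat u(M)+\Delta(M\triangle M^*).\tag{10}$$

The first inequality of the lemma follows because $\hat u(\tilde M)\le\hat u(M)$. For the second, the claim and (10) give

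$$\Delta(\tilde M\triangle M^*)\le\Delta(M\triangle M^*)+\hat u(M)-\hat u(\tilde M)+R(S)\le2R(S).\qquad\square$$

**Proof of Theorems 1 and 2.** For the exact rule, let $T$ satisfy (3). For the oracle rule, let $T_a=4\tau_a\Lambda(W,\tau_a)$ with $\tau_a=\sigma^2W/\Delta_a^2$. Assume the events of Lemmas 6 and 7, so each epoch has at least $3n$ clean steps.

*Correctness.* A cohort with more than $2n$ votes receives one at a clean step. At that step $R(S)=0$, so Lemma 8 shows that the cohort is $M^*$.

*Funding.* Call arm $a$ *settled* at a step if $t_a\ge10^7T_a$. Let $G$ be the set of settled arms in $S$. We claim that

$$z^S(G\cap D)\le\Delta(D)/6\quad\text{for every elementary exchange }D.\tag{11}$$

For the exact rule, (3) and (5) give $z^S(G\cap D)\le50\,b(G\cap D)\le\Delta(D)/12$. For the oracle rule, (5) and (6) give $r_a\le\Delta_a/(12W)\le\Delta(D)/(12W)$ on $G\cap D$. Since $|D|\le W$, we get $z^S(G\cap D)\le2W\cdot\Delta(D)/(12W)$. This proves (11).

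Consider a clean step with $S\ne\emptyset$. Split $M\triangle M^*$ and $\tilde M\triangle M^*$ into elementary exchanges. Together they cover $S$, and by Lemma 8 their gaps sum to at most $3R(S)$. By (11), $z^S(G)\le R(S)/2$. So unsettled arms receive funding of at least $1/2$ at this step.

*Cost.* Put $P_a=\phi_a(10^7T_a)$ and $P=\sum_aP_a\ge n$. If $a$ is unsettled in epoch $i$, then $2^{k_a}<P_a$, so $c_a<2^{1-i}P_a$. Its credit starts at 1, and one step funds it by at most 1. Its total funding over the steps at which it is unsettled is therefore at most $2^{1-i}P_a$.

It follows that epoch $i$ has at most $2^{2-i}P$ clean steps without a vote. Once $2^i>4P/n$, this number is below $n$, and $M^*$ receives more than $2n$ votes. The first such epoch has $2^i\le8P/n$. By (7), epoch $i$ costs at most $18n2^i$. The total cost is thus at most $288P=O(\sum_a\phi_a(T_a))$.

This proves (2) and the first claim of Theorem 1. For (4), note that by (6) the vector $T_a=4\tau_a\Lambda(W,\tau_a)$ satisfies (3) whenever $\tau$ is separating.

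*Oracle calls.* The leader takes one call. For each arm $a$, maximize $\hat u(M')+r(M\triangle M')$ over the cohorts $M'$ that disagree with $M$ on $a$. The objective is affine in the indicator of $M'$, and a large bonus or penalty on $a$ enforces the constraint, so this also takes one call.

One of these $n$ cohorts, or $M$ itself, is a valid challenger. Indeed, let a challenger differ from $M$, and let $a$ have the largest $r_a$ in the difference. The cohort found for $a$ scores at least as well in both the affine term and the maximum term. Each step thus takes $n+1$ calls, and there are $O(\log(2P))$ epochs of $4n$ steps. $\square$

### B.3 The Instance Lower Bound

**Proof of Theorem 3.** Let $E$ be the event that the algorithm returns $M^*$ having spent at most $B$, so $\Pr_u(E)\ge1/2$. If $M^*$ is suboptimal under $u'$, then $\Pr_{u'}(E)\le\delta$. This holds even when $u'$ has tied optima, because $E$ depends on at most $B$ pulls and its probability is continuous in $u'$.

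Let $I_a$ be the total gain bought on arm $a$. Choose a quantile $q_a$ with

$$\Pr\nolimits_u(I_a\le q_a\mid E)\ge\tfrac34,\qquad\Pr\nolimits_u(I_a\ge q_a\mid E)\ge\tfrac14.$$

On $E$ we have $\sum_a\phi_a(I_a)\le B$. Taking conditional expectations gives $\sum_a\phi_a(q_a)\le4B$.

Each $q_a$ is positive. Otherwise, with probability at least $3/8$, the event $E$ occurs without a pull of $a$. This would remain true after changing $u_a$ enough to make $M^*$ suboptimal, a contradiction.

Fix an elementary exchange $D$, and write $v_a=1/q_a$. Given $E$, the expectation of $v(\{a\in D:I_a>q_a\})$ is at most $v(D)/4$. So with conditional probability at least $1/2$, the set $\{a\in D:I_a\le q_a\}$ has $v$-weight at least $v(D)/2$. The set $D$ has at most $2^W$ subsets. Hence some fixed $A\subseteq D$ has $v(A)\ge v(D)/2$ and

$$\Pr\nolimits_u(F)\ge2^{-W-2},\qquad\text{where }F=E\cap\{I_a\le q_a\text{ for all }a\in A\}.$$

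Define a shift $g$ supported on $A$ by $|g_a|=2\Delta(D)v_a/v(A)$, with negative sign on $M^*$ and positive sign elsewhere. Under $u+g$, the cohort $M^*\triangle D$ beats $M^*$, so $\Pr_{u+g}(F)\le\delta$. On $F$,

$$\sum_ag_a^2I_a\le\frac{4\Delta(D)^2}{v(A)}\le\frac{8\Delta(D)^2}{v(D)}.$$

The Gaussian likelihoods of any transcript satisfy $p_u^2=p_{u+g}\,p_{u-g}\exp(\sum_ag_a^2I_a/\sigma^2)$. Take square roots, integrate over $F$, and apply Cauchy–Schwarz. This yields

$$\sqrt\delta\ \le\ 2^{-2W-4}\ \le\ \Pr\nolimits_u(F)^2\ \le\ \delta\exp\Big(\frac{8\Delta(D)^2}{\sigma^2v(D)}\Big).$$

With $L=\log(1/\delta)$, we conclude that $\sigma^2L\,v(D)/16\le\Delta(D)^2$. So $\tau=16q/L$ is separating, and $\Phi(L)\le\sum_a\phi_a(16q_a)\le64B$. $\square$

**Proof of Corollary 4.** Let $L=\log(1/\delta)$. Theorem 3 applies because $L\ge9W\ge(4W+8)\log2$.

For the upper bound, take any separating $\tau$ and set $\tau'_a=2\min\{\tau_a,\sigma^2W/\Delta_a^2\}$. Then $1/\tau'_a$ is at most the average of $1/\tau_a$ and $\Delta_a^2/(\sigma^2W)$, so $\tau'$ is separating. The hypothesis gives $\Lambda(W,\tau'_a)\le3L$. By (4), the cost is $O(\sum_a\phi_a(L\tau_a))$. Now minimize over $\tau$. $\square$

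### B.4 The Worst-Case Lower Bound

**Proof of Theorem 5.** Let $C_0$ be a large universal constant and let $n=K\ge4C_0$. Set $r=\lfloor w/(24C_0)\rfloor$ and $d=6r+2$. Then $r+1=\Omega(w)$ and $d\le\min\{n/C_0,3w\}$.

*The class.* Let $\mathcal C$ be a maximal family of subsets of $[n]$ with pairwise Hamming distances greater than $d$. The balls of radius $d$ around these codewords cover $2^{[n]}$, so $|\mathcal C|\ge2^n(en/d)^{-d}$. Obtain $\mathcal M$ from $2^{[n]}$ by deleting every set whose distance from some codeword lies between 1 and $r$.

*Its width.* If $r=0$, the width is 1. Otherwise $4r+3\le w$. Take $M,M'\in\mathcal M$ and $a\in M\triangle M'$. If $|M\triangle M'|\le4r+3$, use $D=M\triangle M'$.

If not, choose a chain $\{a\}=D_1\subset\dots\subset D_{4r+3}\subseteq M\triangle M'$ with $|D_l|=l$. Suppose that $M\triangle D_l$ and $M\triangle D_{l'}$ were both deleted. Their codewords are within distance $2r+(4r+2)=d$, so they coincide, and hence $|l-l'|\le2r$. Thus at most $2r+1$ indices fail for $M$, and at most $2r+1$ fail for $M'$. Some $D_l$ works for both, so the width is at most $w$.

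*The instances.* Put $\eta=\Delta/(r+1)$. For $X\subseteq[n]$, let $u^X$ equal $\eta$ on $X$ and $-\eta$ elsewhere. If $X\in\mathcal C$, then $X$ is optimal and $\Delta(D)=\eta|D|$. Every set of $r+1$ arms is an exchange, and no smaller set is. So all arm gaps equal $\Delta$.

*The term without $\delta$.* Put $\theta=\frac1{20}\log(n/d)$ and $t=\theta\sigma^2/\eta^2$. We show that $B\ge n\phi(t)/2$.

Suppose not. Draw $X$ uniformly from all of $2^{[n]}$ and run the algorithm on $u^X$, stopping it before its cost would exceed $B$. Since it solves the codeword instances,

$$\Pr(\text{output}=X)\ge\tfrac12(en/d)^{-d}.\tag{12}$$

Fewer than $n/2$ arms receive total gain $I_a\ge t$. Let $Z_a$ be the sum of $s\cdot(\text{noise})/\sigma$ over those pulls of $a$ after which its total gain is still at most $t$. Whether a pull is counted is known before its reward is seen. For any fixed signs, the Gaussian exponential martingale therefore gives $\mathbb E\exp(\lambda\sum_a\pm Z_a)\le e^{\lambda^2nt/2}$. Taking $\lambda=2/\sqrt t$ and a union bound over signs,

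$$\Pr\Big(\sum_a|Z_a|>2n\sqrt t\Big)\le2^ne^{-2n}\le e^{-n}.$$

Outside this event, at least $n/4$ arms have both $I_a<t$ and $|Z_a|\le8\sqrt t$.

Given the transcript, the events $a\in X$ are independent. Their log-odds are $\ell_a=2\eta\sigma^{-2}\sum s\cdot(\text{reward})$, summed over the pulls of $a$. Each of the arms just found has

$$|\ell_a|\le2\theta+16\sqrt\theta\le10\theta+8.$$

On such a transcript, no set has posterior probability greater than

$$\prod_a\big(1+e^{-|\ell_a|}\big)^{-1}\le\exp\Big(-\frac n8e^{-10\theta-8}\Big)=\exp\Big(-\frac{\sqrt{nd}}{8e^8}\Big).$$

Hence $\Pr(\text{output}=X)\le2\exp(-\sqrt{nd}/(8e^8))$. Together with (12), this gives $\sqrt{n/d}\le8e^8\log(4en/d)$. That is false for $n/d\ge C_0$ when $C_0$ is large enough.

So $B\ge n\phi(t)/2$. Moreover $(n/d)^2\ge C_0K/(3w)\ge2eK/w$, and therefore

$$B=\Omega\Big(n\,\phi\Big(\frac{\sigma^2w^2}{\Delta^2}\log\frac{2eK}w\Big)\Big).\tag{13}$$

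*The confidence term.* If $\delta>2^{-4w-8}$, then $\log(1/\delta)=O(w)$ and (13) already proves the theorem.

Otherwise apply Theorem 3 to a codeword instance. Every set of $r+1$ arms is an elementary exchange with gap $\Delta$. A separating vector thus has at most $r$ entries below $\sigma^2(r+1)/\Delta^2$, which gives

$$B\ge\frac{n-r}{64}\,\phi\Big(\frac{\sigma^2(r+1)}{\Delta^2}\log\frac1\delta\Big).$$

Adding this to (13) and using the subadditivity of $\phi$ completes the proof. $\square$
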